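# The Red–Blue transportation problem with metric costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Red–Blue transportation problem and its version with $K$ colors, each demand node may receive flow of only one color. For general costs, no constant-factor approximation exists unless P = NP. We study metric costs. For every fixed $\varepsilon>0$, any number of colors and arbitrary demands, we find in polynomial time a flow that costs $O(\varepsilon^{-1}\log\varepsilon^{-1})$ times the optimum and sends at most an $\varepsilon$ fraction of the supply to nodes of the wrong color. When the number of colors is unrestricted, this factor is optimal up to a constant, unless P = NP. We also give a constant-factor approximation with no violation when both $K$ and the largest demand $B$ are bounded. Its ratio is $O(B^3)$ for two colors. Unless P = NP, every such ratio must be $\Omega(\min\{\log K,\,B\log B\})$.

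*Keywords:* Transportation problem, Color constraints, Metric costs, Complexity, Approximation

## 1. Introduction

In the Transportation Problem (TP), supply nodes $i\in S$ with supplies $a_i$ serve demand nodes $j\in D$ with demands $b_j$ at minimum cost. Supplies and demands are positive integers with a common total $A$. Vancroonenburg, Della Croce, Goossens, and Spieksma (2014) give each supply node a color and require that no demand node receives two colors. With two colors this is Red–Blue TP. With $K$ colors we call it Colored TP. We write $B=\max_j b_j$.

An instance is *metric* if all arcs are present and $c_{ij}=d(i,j)$ for an integer-valued metric $d$ on $S\cup D$. Different nodes may share a location. A *plan* is an integral flow meeting all supplies and demands, together with a coloring of the demand nodes. A unit of flow is *misplaced* if its origin and destination have different colors. An instance is *feasible* if some plan misplaces nothing, and $OPT$ is the least cost of such a plan.

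We prove two results for feasible metric instances.

* Suppose that $\varepsilon A$ units may be misplaced, for a small fixed $\varepsilon$, and that colors and demands are unrestricted. Unless P = NP, the best cost factor attainable in polynomial time is $\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$ (Corollaries 1 and 2).
* If no unit may be misplaced, a constant factor is attainable whenever $K$ and $B$ are bounded (Theorem 3). Unless P = NP, this factor must grow when $K$ and $B$ both grow (Theorem 1).

Section 1.1 motivates the setting, and Section 1.2 reviews earlier work.

### 1.1. Motivation

The applications of Vancroonenburg et al. (2014) include assigning patients to single-gender rooms, incompatible goods to trucks, and rival supporters to trains. These are minimization problems. The authors show that minimization admits no constant factor, even with unit supplies and all demands equal to 3. Their approximation algorithms therefore address a maximization variant.

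That impossibility proof uses costs that violate the triangle inequality, whereas transport costs are often distances. It is natural to ask whether the minimization problem then becomes approximable.

One obstacle remains. By Theorem 2 of the same paper, feasibility is NP-hard for large demands even when all costs are equal. We consider two ways around it: tolerating a little misplaced flow, and bounding the demands, as is natural for hospital rooms.

### 1.2. Related literature

Colored TP is a transportation problem with exclusionary side constraints (Goossens & Spieksma, 2009). Ficker, Spieksma, and Woeginger (2021) study general conflict graphs, with hardness results and approximation algorithms for special cases. We know of no earlier study of metric Colored TP.

A generic guarantee follows from the tree embedding of Fakcharoenphol, Rao, and Talwar (2004) and dynamic programming. For fixed $K$, it gives an $O(\log(|S|+|D|))$-approximation in pseudo-polynomial time. Our ratios do not depend on the number of nodes.

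Without limits on the load of a demand node, the problem becomes metric data placement, which has constant-factor approximations (Baev, Rajaraman, & Swamy, 2008; Etesami, 2026). The closest result with load limits is that of Guha and Munagala (2002), who obtain a constant factor while enlarging capacities by a constant factor. For capacitated $k$-median, factors polynomial in $1/\varepsilon$ are known when capacities may be exceeded by a factor $1+\varepsilon$ (see Dai & Li, 2026). Our relaxation is different, since it bounds the total misplaced flow.

We use several established techniques:

* the random partitions of Călinescu, Karloff, and Rabani (2005);
* the assignment rounding of Lenstra, Shmoys, and Tardos (1990) and Shmoys and Tardos (1993);
* the moat growing of Goemans and Williamson (1995).

Lemma 4 is a weighted form of chairman assignment (Tijdeman, 1980). Lemma 5 is a proximity argument in the spirit of Eisenbrand and Weismantel (2020).

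## 2. Complexity of metric Colored TP

One reduction gives both of our lower bounds.

**Theorem 1.** *There is a constant $\kappa>0$ such that the following task is NP-hard for all sufficiently large $K$ and $B$. Given a feasible metric instance with at most $K$ colors and demands at most $B$, find a plan that misplaces at most $\kappa A/B$ units and costs at most $\kappa\min\{\log K,\,B\log B\}\cdot OPT$.*

**Proof.** Petrank (1994) shows that the following problem is NP-hard for some constant $\delta>0$.

> **Input:** A set $X$ and a family $\mathcal T$ of triples of $X$, with each element in one, two or three triples.
> **Question:** Does $\mathcal T$ contain an exact cover of $X$ (yes), or does every family of disjoint triples from $\mathcal T$ miss at least $\delta|X|$ elements (no)?

*An orientation problem.* Build a graph $G$ with vertices $u,u'$ for each $u\in X$ and vertices $T,T'$ for each $T\in\mathcal T$. For $u\in T$, add edges $uT$ and $u'T'$ of weight $w=1$. For each $T$, add an edge $TT'$ of weight $w=3$. The graph has $n\le4|X|$ vertices and maximum degree 4. Define targets
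$$t(T)=t(T')=3,\qquad t(u)=\deg(u)-1,\qquad t(u')=1 .$$
Both the targets and the weights sum to $9|\mathcal T|$.

Given an exact cover, we can let one end *win* each edge so that every vertex $v$ wins total weight $t(v)$. If $T$ is in the cover, then $T$ wins its three unit edges, $T'$ wins $TT'$, and the vertices $u'$ win the edges $u'T'$. If $T$ is not in the cover, these seven edges go to their other ends.

*Distances, labels and colors.* Let $M=\lfloor B/2\rfloor$. Let $g$ be the largest integer for which $L=7^g$ and $W=5L^4$ satisfy $60W^4\le M$. Let $h$ be the largest integer with $7^{2h+2}\le K$. Then $g=\Theta(\log B)$ and $h=\Theta(\log K)$, and we may assume $g,h\ge2$.

The locations of our instance are the edges of $G$. Their distance is the distance in the line graph, truncated at $\max\{g,2h\}$. The line graph has maximum degree at most 6. Greedy coloring therefore gives:

* labels $\ell(e)\in\{1,\dots,L\}$ such that distinct edges at distance less than $g$ have different labels;
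* at most $K$ vertex colors such that distinct vertices have different colors whenever they have incident edges at distance less than $2h$.

*Supplies and demands.* Put
$$p_\ell=\ell+\ell^2W+\ell^3W^2+\ell^4W^3,\qquad s_e=M+13p_{\ell(e)} .$$
At each edge $e$, place two demand nodes with demands $s_e$ and $s_e+w_e$. Both carry label $\ell(e)$, and their *offsets* are $0$ and $w_e$. Each vertex $v$ owns a supply node of its color at each incident edge $e$, with supply $s_e$. One of these supplies is increased by $t(v)$.

Total supply equals total demand. Since $p_\ell<W^4$, every demand lies in $[M,5M/4)$, and $A\le3Bn$. The numbers have the following property.

> $(*)$ If the demands of some nodes add up to the total supply of $v$, then these nodes carry the same multiset of labels as the edges at $v$, and their offsets add up to $t(v)$.

Indeed, let $k=\deg(v)\le4$. The supply of $v$ lies in $[kM,(k+1)M)$, so there are exactly $k$ nodes. Their offsets sum to at most 12, and reduction modulo 13 shows that this sum is $t(v)$. Hence the two sums of $p$-values agree. The base-$W$ digits of such a sum are the first four power sums of the labels. By Newton's identities, these determine a multiset of $k\le4$ labels.

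*Yes-instances.* The winner of $e$ fills the larger node at $e$, and the other end fills the smaller one. Each vertex moves at most 3 units over distance 1, and all other units travel distance 0. So the instance is feasible and $OPT\le3n$.

*No-instances.* Take any plan, with cost $z$ and $m$ misplaced units. Call a unit *irregular* if it is misplaced or travels at least $h$. There are at most $m+z/h$ irregular units. By the choice of colors, the regular units arriving at a demand node all have the same owner.

Call a vertex *tainted* if it owns an irregular unit, or sends a regular unit to a node that receives an irregular one. Each irregular unit taints at most two vertices. An untainted vertex is the sole supplier of every node it serves, so $(*)$ applies to these nodes. Call it *good* if they all lie at its own edges.

An untainted vertex that is not good fills a node at distance at least $g$ from one of its edges. That node is at distance at least $g-1$ from all of its supply, so the vertex pays at least $M(g-1)$. With $\eta=\min\{h,M(g-1)\}$, the number of vertices that are not good is therefore at most
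$$2m+3z/\eta. \tag{1}$$

A good vertex $v$ serves exactly one node at each of its edges. Say that it wins the edge if this is the larger node. By $(*)$, it wins total weight $t(v)$. An edge with two good ends has exactly one winner.

Select every triple $T$ such that $T$ and its three elements are good and $T$ wins its three unit edges. A good element loses exactly one edge, so the selected triples are disjoint.

Suppose that all vertices within two steps of an element $u$ are good. Then $u$ loses an edge to some $T$. This $T$ must win all three of its unit edges, so $u$ is covered. At most 17 vertices lie within two steps of any vertex. Hence at least $\delta|X|/17\ge\gamma n$ vertices are not good, where $\gamma=\delta/68$.

If $m\le\kappa A/B$ and $\kappa\le\gamma/12$, then $2m\le\gamma n/2$, and (1) gives $z\ge(\gamma\eta/18)\cdot3n$. We have $\eta=\Theta(\min\{\log K,B\log B\})$. For small enough $\kappa$, an algorithm for the stated task would thus separate yes-instances from no-instances. □

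Taking $B=\lfloor\kappa/\varepsilon\rfloor$ and $K=B^B$ gives the following.

**Corollary 1.** *There is a constant $\kappa'>0$ such that, for every sufficiently small fixed $\varepsilon>0$, the following task is NP-hard. Given a feasible metric instance, find a plan that misplaces at most $\varepsilon A$ units and costs at most $\kappa'\varepsilon^{-1}\log(\varepsilon^{-1})\cdot OPT$.*

## 3. Approximation algorithms

Let $V=S\cup D$, and let $z_0$ be the optimum of the TP with colors ignored. For an integer vector $q$ on $V$ with sum zero, let $\|q\|$ be the least cost of shipping its positive part to its negative part. We use two standard consequences of the triangle inequality:

* $\|q+q'\|\le\|q\|+\|q'\|$;
* the TP with supply vector $u$ and demand vector $v$ has optimum $\|u-v\|$.

### 3.1. A first algorithm: CLUSTER + R

This algorithm receives a budget $C>0$ and a parameter $\varepsilon$, where $1/\varepsilon\ge2$ is an integer. Set
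$$N=25\varepsilon^{-4},\qquad H=\sum_{r=1}^N\frac1r,\qquad \lambda=\frac{C}{\varepsilon A},\qquad \rho=H\lambda .$$
Note that $\rho\ge4\lambda$.

We can afford to move every unit a distance $O(\rho)$. The algorithm isolates the places where a single rounding decision matters and handles them by enumeration. Elsewhere, rounding losses are small compared with the surrounding flow.

For nonnegative weights $\mu$ on $V$, let $\mu(v,r)$ be the total weight within distance $r$ of $v$. Let $\pi$ be a uniformly random ordering of $\{1,\dots,N\}$, and let $t$ be independent of $\pi$ and uniform in $[\rho,2\rho]$.

**Lemma 1.** *From $\mu$, $\pi$ and $t$ we can compute in polynomial time a partition of $V$ into clusters of diameter at most $24\rho$, each marked closed or open, with the following properties.*

*(a) Each open cluster $P$ has a number $\beta_P$ such that $\mu(v,2\lambda)\le\beta_P$ for all $v\in P$. Moreover, $\sum_P\beta_P\le\mu(V)/N$.*

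*(b) Call a pair $u,v$ cut if $u$ and $v$ lie in different clusters, at least one of them closed. This has probability at most $H\,d(u,v)/\rho$.*

**Proof.** Call $v$ *dominant* if $\mu(v,2\lambda)>\mu(v,6\rho)/N$. As *centers*, take a maximal set of dominant nodes at pairwise distance more than $4\lambda$. Order them by nonincreasing $\mu(\cdot,2\lambda)$.

Consider a center $c$ together with the earlier centers within $5\rho$ of it. Their balls of radius $2\lambda$ are disjoint, lie within $6\rho$ of $c$, and each weigh at least $\mu(c,2\lambda)$. So there are fewer than $N$ of them. We can therefore label the centers greedily with $1,\dots,N$ so that centers within $5\rho$ of each other have different labels.

Each node within distance $t$ of some center joins the one among these centers whose label comes first in $\pi$. This defines the closed clusters. They have diameter at most $4\rho$ and contain all dominant nodes.

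While unclustered nodes remain, choose one, $c$, that maximizes $\mu(c,6\rho)$. The unclustered nodes within $12\rho$ of $c$ form an open cluster $P$, with $\beta_P=\mu(c,6\rho)/N$. Its nodes are not dominant, and the balls of radius $6\rho$ around the chosen nodes are disjoint. This proves (a).

For (b), we may assume $d(u,v)\le\rho$. The centers within $2\rho$ of $\{u,v\}$ then have distinct labels. Sort them by distance to $\{u,v\}$.

If the pair is cut, consider the center that is first in $\pi$ among those within $t$ of $\{u,v\}$. It reaches exactly one of $u$ and $v$. For the $r$-th center to play this role, $t$ must lie in an interval of length at most $d(u,v)$, and its label must precede those of the first $r-1$ centers. This has probability at most $d(u,v)/(r\rho)$. Summing over $r\le N$ proves (b). □

We apply Lemma 1, with the same $(\pi,t)$, to the demands $\mu_0$ and to the supplies $\mu_k$ of each color $k$. The partitions define the following objects.

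* Each closed cluster of $\mu_0$ is a *closed region*. The union of the open clusters of $\mu_0$ is the *outer region*.
* In a closed region, the supply nodes of one color form a *block*. In the outer region, the supply nodes of color $k$ in one cluster of $\mu_k$ form a block. The supply of block $Q$ is $s_Q$.
* A demand node is *adjacent* to $Q$ if it lies in the same region and within $\lambda$ of some node of $Q$.

An *assignment* gives each demand node to at most one block. It is *local* if it uses adjacent pairs only. Its *value* is
$$\sum_Q\min\Big\{s_Q,\ \sum_{j\text{ assigned to }Q}b_j\Big\}.$$
This many units can be shipped along the assignment without misplacing any.

**Lemma 2.** *If a plan of cost at most $C$ misplaces $m$ units, then for some $(\pi,t)$ there is a local assignment of value at least $A-m-3\varepsilon A-A/N$.*

**Proof.** Delete from the plan all misplaced units. Delete the units that travel more than $\lambda$, of which there are at most $C/\lambda=\varepsilon A$. Also delete each unit of color $k$ whose arc is cut for $\mu_0$ or for $\mu_k$. By Lemma 1(b), the last step deletes at most $2HC/\rho=2\varepsilon A$ units in expectation. Fix $(\pi,t)$ for which this bound holds.

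What remains is a flow from blocks to adjacent demand nodes. Cancel cycles until its support is a forest, preserving the total at each block and each demand node. Root each tree at a block, and assign every demand node to its parent. Then a block $Q$ loses only its flow to its own parent $j$, if it has one.

In that case $j$ is supplied by two blocks of the same color $k$. They lie in the outer region and in different clusters of $\mu_k$. No remaining arc is cut, so the cluster $P$ containing $Q$ is open. Choose $i\in Q$ within $\lambda$ of $j$. The total flow into $j$ is at most
$$\mu_k(j,\lambda)\le\mu_k(i,2\lambda)\le\beta_P .$$
Each open cluster of $\mu_k$ defines at most one block. By Lemma 1(a), the total loss is at most $\sum_{k\ge1}\mu_k(V)/N=A/N$. □

We can nearly match the best local assignment if blocks may exchange demand nodes within pools.

**Lemma 3.** *Let some blocks, with positive integer supplies, be partitioned into pools. For each pool $P$, let $\beta_P$ bound the demand of every node adjacent to a block of $P$. Suppose a local assignment to these blocks has value $\Phi$. For fixed $\varepsilon$, we can find in polynomial time an assignment of value at least*
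$$\Phi-2\varepsilon\sum_Qs_Q-12\varepsilon^{-3}\sum_P\beta_P$$
*in which a node is assigned to $Q$ only if it is adjacent to a block in the pool of $Q$.*

**Proof.** The *scale* of $Q$ is the power of two $\sigma$ with $\sigma\le s_Q<2\sigma$. Node $j$ is *small* for $Q$ if $b_j\le\varepsilon\sigma$. Otherwise it has *grade* $g=\lfloor\min\{b_j,2\sigma\}/(\varepsilon^2\sigma)\rfloor$, and
$$b_j\ \ge\ g\varepsilon^2\sigma\ \ge\ (1-\varepsilon)\min\{b_j,2\sigma\}. \tag{2}$$
There are at most $2\varepsilon^{-2}$ grades. A *pattern* $p$ is a multiset of at most $2/\varepsilon$ grades, with multiplicities $p_g$. Put $v_{Qp}=\min\{s_Q,\ \varepsilon^2\sigma\sum_g gp_g\}$.

*The linear program.* We use nonnegative variables $y_{Qp}$ and $u_Q$, and nonnegative variables $x_{jQ}$ for adjacent pairs:
$$\begin{aligned}
\textbf{Max}\quad&\sum_Q\Big(u_Q+\sum_pv_{Qp}y_{Qp}\Big)\\
\text{subject to}\quad&\sum_py_{Qp}=1&&\forall Q,\\
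&\sum_{j\text{ of grade }g}x_{jQ}=\sum_pp_gy_{Qp}&&\forall Q,g,\\
&u_Q=\sum_{j\text{ small}}b_jx_{jQ}\le\sum_p(s_Q-v_{Qp})y_{Qp}&&\forall Q,\\
&\sum_Qx_{jQ}\le1&&\forall j.
\end{aligned}$$

The optimum is at least $(1-\varepsilon)\Phi$. To see this, take the local assignment and keep at most $2/\varepsilon$ graded nodes per block, since that many already exceed $s_Q$. Their grades form a pattern. Use the small nodes fractionally up to the remaining supply, and apply (2).

Solve the program. Choose $\theta_Q\in[0,1]$ so that the constants $u_{Qp}=\theta_Q(s_Q-v_{Qp})$ satisfy $\sum_pu_{Qp}y_{Qp}=u_Q$.

*Choosing patterns.* A *class* consists of the blocks with a given pool $P$ and scale $\sigma$. If $\sigma>\beta_P/\varepsilon$, all adjacent nodes are small, so every block of the class uses only the empty pattern.

For any other class, consider the nonnegative vectors $y$ with $\sum_py_{Qp}=1$ that preserve the class totals of $u_{Qp}y_{Qp}$, of $v_{Qp}y_{Qp}$, and of $p_gy_{Qp}$ for each $g$. Move to a vertex of this polytope. Besides one equation per block, there are at most $2\varepsilon^{-2}+2\le3\varepsilon^{-2}$ equations. So at most $3\varepsilon^{-2}$ blocks use more than one pattern.

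Discard these blocks, losing at most $2\sigma$ each. Summing over the powers of two $\sigma\le\beta_P/\varepsilon$, pool $P$ loses at most $12\varepsilon^{-3}\beta_P$.

*Choosing nodes.* Each remaining block $Q$ has a single pattern $p$. It requires $p_g$ nodes of grade $g$, and small nodes of total demand $u_{Qp}$. Within a class, the total requirements do not exceed what $x$ supplies to the class. Sharing this out proportionally meets all requirements fractionally and uses each node to an extent of at most 1.

Split the fractional nodes of grade $g$ at $Q$ into $p_g$ unit slots. Fill further unit slots with the fractional small nodes at $Q$, in order of nonincreasing demand. Only the last of these slots may be partial. By Hall's theorem, all full slots can be matched to distinct nodes having a positive share in them.

A small node matched to a slot is at least as large as every node in the next slot. So $Q$ receives small nodes of total demand at least $u_{Qp}-\varepsilon\sigma$. By (2), it contributes at least $v_{Qp}+u_{Qp}-\varepsilon s_Q$ to the value. Since $\Phi\le\sum_Qs_Q$, the lemma follows. □

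**Algorithm 1. CLUSTER + R**

1. For each essentially different $(\pi,t)$, form the regions and blocks, and perform Steps 2 and 3.
2. In the outer region, ignore blocks without an adjacent node. For every other block, consider the open clusters of $\mu_0$ that contain an adjacent node. Put the block in the pool of the one with largest $\beta_P$. Apply Lemma 3.
3. In each closed region $Z$, call $j$ *big* if $b_j>\mu_0(Z)/N$. Try every assignment of the big nodes to the blocks of $Z$. Reduce the supplies accordingly and drop exhausted blocks. Apply Lemma 3 to the other nodes, with a single pool and $\beta=\mu_0(Z)/N$. Keep the best result.
4. Take the combined assignment of largest value. Give each assigned node the color of its block, color the other nodes arbitrarily, and ship the value of the assignment.
5. Ship the remaining supply by solving a TP with colors ignored.

**Theorem 2.** *Suppose a metric instance has a plan of cost at most $C$ that misplaces $m$ units. Then CLUSTER + R returns a plan of cost at most $147HC/\varepsilon$ that misplaces at most $m+6\varepsilon A$ units. For fixed $\varepsilon$, it runs in polynomial time.*

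**Proof.** The value of $t$ matters only through the set of distances that are at most $t$. So Step 1 considers $O(N!\,|V|^2)$ cases. A closed region has fewer than $N$ big nodes, so Step 3 tries at most $(K+1)^N$ assignments. The running time is therefore polynomial.

The pools of Step 2 satisfy the hypothesis of Lemma 3, because $b_j\le\mu_0(j,2\lambda)$. The numbers $\beta$ used in Steps 2 and 3 add up to at most $2A/N$. Consider the pair $(\pi,t)$ and the local assignment from Lemma 2, and the trials that agree with this assignment on big nodes. They give value at least
$$A-m-3\varepsilon A-\frac AN-2\varepsilon A-\frac{24A}{\varepsilon^3N}\ \ge\ A-m-6\varepsilon A .$$
None of these units is misplaced.

Next we bound the distances in Step 4. In a closed region, a unit travels at most $24\rho$. In the outer region, a node assigned to $Q$ is within $\lambda$ of a block $Q'$ in the same pool. Both $Q$ and $Q'$ are within $\lambda$ of the cluster defining that pool. These three sets have diameter at most $24\rho$, so a unit travels at most $72\rho+3\lambda\le73\rho$.

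Thus Step 4 costs at most $73\rho A=73HC/\varepsilon$. Let $a'$ and $b'$ be the supply and demand that it uses. Step 5 costs
$$\|(a-a')-(b-b')\|\le\|a-b\|+\|a'-b'\|\le z_0+73HC/\varepsilon .$$
Since $z_0\le C$, the cost bound follows. □

**Corollary 2.** *For every fixed $\varepsilon\in(0,1/2]$, a deterministic polynomial-time algorithm finds, for every feasible metric instance, a plan that misplaces at most $\varepsilon A$ units and costs $O(\varepsilon^{-1}\log\varepsilon^{-1})\cdot OPT$.*

**Proof.** Use the parameter $1/\lceil6/\varepsilon\rceil$, and let $\alpha=O(\varepsilon^{-1}\log\varepsilon^{-1})$ be the resulting factor in Theorem 2. Try $C=1/(2\alpha)$ and $C=1,2,4,\dots$ up to $2A\max_{i,j}d(i,j)$. Return the cheapest plan that misplaces at most $\varepsilon A$ units.

If $OPT\ge1$, some trial has $OPT\le C\le2\,OPT$. If $OPT=0$, the first trial gives an integer cost below 1. □

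Corollaries 1 and 2 match up to a constant factor.

### 3.2. A second algorithm: TP + MOATS

We now allow no misplaced units, and we assume that the instance is feasible.

Solve the TP with colors ignored. Let $r_j\in\mathbb Z^K$ list the amounts of each color that node $j$ receives. Under a coloring $\chi$, the *excess* of $j$ is
$$q_j=r_j-b_je_{\chi(j)},$$
where $e_k$ is the $k$-th unit vector. Its coordinates sum to zero. A set $U\subseteq D$ is *balanced* if some coloring gives it total excess zero. The set $D$ is balanced, and so is any disjoint union of balanced sets.

Suppose $\chi$ gives $D$ total excess zero. Let $q^k$ be the vector of $k$-th coordinates of the excesses, and put $E(\chi)=\sum_k\|q^k\|$. By subadditivity, the cheapest plan with coloring $\chi$ and no misplaced units has cost within $z_0$ of $E(\chi)$. Since $z_0\le OPT$, an optimal coloring $\chi^*$ satisfies
$$E(\chi^*)\le2\,OPT. \tag{3}$$

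**Lemma 4.** *Any sequence of demand nodes can be colored so that the total excess of every prefix has all coordinates greater than $-B$.*

**Proof.** Let $p$ be the excess of the current prefix, and let $j$ be the next node. The coordinates of $p+r_j$ sum to $b_j>0$, so one of them is positive. Give $j$ that color. □

Let $\Lambda$ be the least common multiple of the demands. Put $\Gamma=2B$ if $K=2$, and $\Gamma=3K^3B\Lambda$ otherwise.

**Lemma 5.** *Let $U$ be balanced. If a coloring $\chi$ gives $U$ a total excess with all coordinates greater than $-B$, then recoloring at most $\Gamma$ nodes makes the total excess zero.*

**Proof.** Let $\chi'$ give total excess zero. Let $J$ be a minimal set of nodes whose switch from $\chi$ to $\chi'$ gives total excess zero. By minimality, no nonempty subset of these switches has zero net effect.

For $K=2$, the total excess is $(p,-p)$ with $|p|<B$. Apply the switches one at a time, always choosing one whose effect on $p$ has the sign opposite to $p$. Such a switch exists, because the remaining effects sum to $-p$, which is nonzero until the end. Then $|p|<B$ throughout, and no value of $p$ repeats. Hence $|J|\le2B$.

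For general $K$, view $j\in J$ as an arc of weight $b_j$ from color $\chi(j)$ to color $\chi'(j)$. The net outflow of every color is less than $B$. Call an ordered pair of colors *heavy* if its arcs weigh at least $B\Lambda$ in total.

A heavy pair has $\Lambda/b$ arcs of some common weight $b$. A directed cycle of heavy pairs would therefore yield a subset of $J$ with zero net effect. So the heavy pairs carry an acyclic flow.

The other pairs carry total weight less than $K^2B\Lambda$. Hence the positive net outflows of the acyclic flow sum to less than $KB+K^2B\Lambda$. Each unit of that flow uses fewer than $K$ arcs. The total weight of $J$, and thus $|J|$, is at most $3K^3B\Lambda$. □

Let $\delta(U)$ be the set of pairs of demand nodes with exactly one member in $U$.

**Algorithm 2. TP + MOATS**

1. Solve the TP with colors ignored, and compute the vectors $r_j$.
2. Start with the empty forest on $D$ and all $y_U=0$. Call a component *active* if it is not balanced. Increase $y_U$ at unit rate for all active components $U$. Whenever a pair $e$ leaving an active component satisfies $\sum_{U:\,e\in\delta(U)}y_U=d(e)$, add it to the forest. Stop when no component is active.
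3. Examine the edges in reverse order of insertion. Delete an edge if all components are balanced after its deletion. Call the result $F$.
4. List each component of $F$ in depth-first order. Color it by Lemma 4, and then recolor it by Lemma 5.
5. Solve one TP per color for the resulting coloring.

The usual analysis of moat growing needs inactive components never to be leaves. That fails here, since a balanced set may be needed to absorb the excess of its neighbor. Lemma 5 limits the number of such leaves.

**Lemma 6.** *The length of $F$ satisfies $d(F)\le2(\Gamma+2)\,OPT$.*

**Proof.** If $y_U>0$, then $U$ has nonzero excess under $\chi^*$. So the integral flows defining $E(\chi^*)$ send at least one unit across $\delta(U)$. Step 2 maintains $\sum_{U:\,e\in\delta(U)}y_U\le d(e)$ for every pair $e$. With (3), this gives
$$\sum_Uy_U\le E(\chi^*)\le2\,OPT .$$
Also, $d(F)=\sum_Uy_U|F\cap\delta(U)|$. It therefore suffices to show that, at each moment of Step 2, the active components have average degree at most $\Gamma+2$ in $F$.

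Fix a moment, and call its components *parts*. Let $F'$ be the forest in Step 3 just after all edges inserted later than this moment have been examined. Every component $Z$ of $F'$ is balanced and is a union of parts. Contracting these parts gives a tree $T_Z$, whose edges are the edges of $F$ between them. Suppose that $T_Z$ has at least one edge.

Let $L$ be an inactive leaf of $T_Z$, with incident edge $e$. We claim that $Z\setminus L$ is not balanced. Otherwise all components of $F'-e$ are balanced. When $e$ was examined, the forest contained $F'$. Deleting $e$ would then have left only unions of balanced sets, so $e$ would have been deleted.

It follows that $T_Z$ has an active part. It also follows that $T_Z$ has at most $\Gamma$ inactive leaves. To see this, color every inactive leaf with total excess zero, and color the rest of $Z$ by Lemma 4. By Lemma 5, at most $\Gamma$ changes give $Z$ total excess zero. With more than $\Gamma$ inactive leaves, some such leaf $L$ would be unchanged, and $Z\setminus L$ would be balanced.

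Suppose $T_Z$ has $n_1\ge1$ active parts and $n_0$ inactive parts. The degrees of the active parts sum to at most
$$2(n_1+n_0)-(2n_0-\Gamma)\le(\Gamma+2)n_1 .$$
Summing over $Z$ completes the proof. □

**Theorem 3.** *On a feasible metric instance, TP + MOATS returns a plan with no misplaced units and cost at most*
$$\big(1+8B(K+\Gamma)(\Gamma+2)\big)\cdot OPT .$$
*The ratio is $O(B^3)$ for Red–Blue TP and $O(K^6B^3\Lambda^2)$ for $K$ colors. For fixed $B$, the running time is polynomial. For fixed $K$, it is polynomial in the input size and $B$.*

**Proof.** Consider a component of $F$ in its depth-first order. After Lemma 4 is applied, the excess of each prefix has $\ell_1$-norm at most $2KB$. The recoloring adds at most $2B\Gamma$ to this norm and makes the total excess zero.

Ship each prefix excess from the last node of the prefix to the next node, with negative amounts moving backward. This cancels all excesses. Over all components, the distances between consecutive nodes sum to at most $2d(F)$. Hence the final coloring $\chi$ satisfies
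$$E(\chi)\le4B(K+\Gamma)\,d(F).$$
Step 5 costs at most $z_0+E(\chi)$, so Lemma 6 gives the ratio.

For the running time, we must test whether a set is balanced and find a balancing coloring with the fewest changes. For fixed $K$, use dynamic programming over the nodes, with the partial excess as state. There are at most $(2|D|B+1)^K$ states.

For fixed $B$, only the numbers $n_{bk}$ of nodes with demand $b$ and color $k$ matter. Changing the current numbers $n^0_{bk}$ into $n_{bk}$ takes $\sum_{b,k}\max\{0,n_{bk}-n^0_{bk}\}$ recolorings. Use dynamic programming over the colors, recording how many nodes of each demand have been used. There are at most $(|D|+1)^B$ states. □

## 4. Conclusion

Metric costs make the minimization version of Colored TP approximable. With unrestricted colors and demands and a misplaced fraction $\varepsilon$, the best polynomial-time factor is $\Theta(\varepsilon^{-1}\log\varepsilon^{-1})$, unless P = NP. With bounded colors and demands, a constant factor is attainable without any violation. Both algorithms are theoretical, and we have not optimized their constants.

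Two questions remain open. Our lower bound uses many colors, so it does not exclude an absolute constant ratio for Red–Blue TP in pseudo-polynomial time. We also do not know whether the ratio in Theorem 3 can be made independent of $K$. By Theorem 1, such a ratio would have to be $\Omega(B\log B)$, unless P = NP.
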